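# The Optimal False Positive Rate of Online Out-of-Distribution Detection under FDR Control

Claude

*Autonomous unpublished manuscript*

## Abstract

An online out-of-distribution (OOD) detector should keep its false discovery rate (FDR) below a given level while missing few OOD examples. Ma, Zou & Liu (2025) proposed the g-LOND algorithm for this task. Their theorem that its false positive rate (FPR) vanishes assumes independent statistics, exact p-values and moderate sparsity, and gives no rate. We determine the minimax exponent of the FPR as a function of the sparsity, the signal strength, the FDR level and the size of the calibration set. A randomized form of g-LOND attains this exponent under arbitrary dependence, for every arrival order, and with empirical p-values. No online detector has a better exponent, even on independent data. For strong signals the exponent is strictly smaller than the offline one. Under independence, plain LOND is already optimal, which answers a question of Chen & Arias-Castro. In contrast, in the worst case no deterministic rule that is valid under arbitrary dependence improves on the Bonferroni detection boundary.

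## 1. Introduction

A deployed classifier receives its inputs one at a time, and some of them do not come from its training distribution. These OOD inputs must be flagged on arrival, and the flags are useful only if most of them are correct. Ma, Zou & Liu (2025) treat this task as online multiple testing and prove that their g-LOND algorithm controls the FDR for dependent empirical p-values.

Their guarantee on missed OOD examples is much narrower. Suppose that $n^{1-\beta}$ of the first $n$ examples are OOD, with signal strength $r$, and that g-LOND uses weights $\gamma_i\propto i^{-v}$. Their Theorem 5.3 states that the FPR tends to zero if $\beta<1/2$ and $r>\beta+v-1$. It requires independent statistics and a known null distribution, so it does not cover the dependent empirical p-values for which the algorithm was designed. This raises the following question: *How small can the FPR of an online detector be, when the dependence and the arrival order are arbitrary and the null distribution is known only through a calibration set?*

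Our contributions are as follows.

- (1) We find the minimax FPR, $n^{-\kappa+o(1)}$, with an explicit exponent $\kappa$ (Theorems 5.3 and 5.4). At a fixed FDR level and with $n^\theta$ calibration examples, the detection boundary is $\min\{r,\theta\}=\beta$ for every $\beta\in(0,1)$. We also find the limiting FPR in the critical window around $r=\beta$ (Theorem 5.5).
- (2) For independent statistics and exact p-values, LOND and g-LOND attain the optimal exponent without randomization (Theorem 5.6).
- (3) For deterministic rules that control the FDR under arbitrary dependence, the best possible boundary is $\min\{r,\theta\}=1$ (Theorem 5.7). The randomization used in (1) therefore cannot be removed from such rules.

## 2. Related Work

**OOD Detection.** Most work on OOD detection concerns the score function (Hendrycks & Gimpel, 2017; Liu et al., 2020). We take the score as given and study the decision rule, following Ma, Zou & Liu (2025). Offline testing with empirical p-values is studied by Bates et al. (2023) and Mary & Roquain (2022). The latter also bound the required calibration size from below, and our calibration lower bound is in the same spirit.

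**FDR Control.** LOND and LORD are due to Javanmard & Montanari (2015). Rules that are valid under arbitrary dependence include r-LOND (Zrnic et al., 2021), e-LOND (Xu & Ramdas, 2024), and their closed and donation improvements (Xu et al., 2026). The algorithm that we analyze is the randomized rule Ue-LOND of Xu & Ramdas (2024), applied to calibrated p-values (Vovk & Wang, 2021). *Neither this algorithm nor its FDR guarantee is new.* Our contribution is the analysis of its FPR and the lower bounds. Hao et al. (2026) also use randomization against decaying thresholds. They study regret for alternatives with bounded p-value densities, and their FDR guarantee is asymptotic.

**Power in Sparse Models.** The closest earlier work is Chen & Arias-Castro (2021), who assume independent statistics, exact p-values and randomly placed signals. They prove that LORD is consistent for $r>\beta$, which is the offline boundary (Arias-Castro & Chen, 2017). For LOND they need $r>\beta+(1-r^{1/\lambda})^\lambda$, where $\lambda$ is the tail exponent, and they leave open whether $r>\beta$ suffices. These results give no rates. For offline testing of independent statistics, Rabinovich et al. (2020) find the optimal rates of threshold rules, and Abraham et al. (2024) find the sharp constant at the boundary. To our knowledge, the online rates were unknown even under independence.

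## 3. Preliminaries

### 3.1. Out-of-Distribution Detection

Test examples $X_1,X_2,\dots$ arrive in a stream. A fixed score function turns $X_i$ into a real statistic $T_i$, with large values suggesting OOD. The $i$-th null hypothesis states that $X_i$ is in-distribution (ID). We write $\mathcal H_0(n)$ and $\mathcal H_1(n)$ for the nonrandom sets of ID and OOD indices up to $n$, and $n_1=|\mathcal H_1(n)|$.

### 3.2. The Statistical Framework

Let $R_i=1$ if $X_i$ is rejected, that is, declared OOD, and $R_i=0$ otherwise. Put $D(n)=\sum_{i\le n}R_i$. ID is the positive class, so a false positive is a missed OOD example:

$$\mathrm{FDP}(n)=\frac{\sum_{i\in\mathcal H_0(n)}R_i}{\max\{D(n),1\}},\qquad \mathrm{FDR}(n)=\mathbb E\,\mathrm{FDP}(n),\qquad \mathrm{FPR}=\frac1{n_1}\sum_{i\in\mathcal H_1(n)}(1-R_i).$$

A null p-value is *valid* if $\mathbb P(p_i\le x)\le x$ for all $x\in[0,1]$. If the ID survival function $\Psi$ is known, we use the *exact* p-value $p_i=\Psi(T_i)$. Otherwise we use $m$ i.i.d. ID calibration statistics, independent of the stream, and the *empirical* p-value

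$$p_i=\frac{1+|\{l\le m:T^{cal}_l\ge T_i\}|}{m+1}.$$

Both are valid.

### 3.3. LOND and g-LOND Algorithms

Fix a level $\alpha$ and positive nonincreasing weights with $\sum_i\gamma_i=1$. Put

$$\alpha_i=\alpha\gamma_i\,(D(i-1)+1).$$

LOND rejects when $p_i\le\alpha_i$. The g-LOND algorithm rejects when $f(p_i)\le\alpha_i$, where $f$ is strictly increasing with $f(0)=f(0+)=0$. It controls the FDR under arbitrary dependence if

$$\int_0^1\frac{dx}{f(x)}\le1.\tag{1}$$

### 3.4. Randomized g-LOND Algorithm

**Definition 3.1 (Ug-LOND).** Let $f$ satisfy (1). Let $U_1,U_2,\dots$ be i.i.d. uniform on $(0,1)$ and independent of the data. Ug-LOND declares $X_i$ to be OOD if $U_if(p_i)\le\alpha_i$.

This is Ue-LOND with the e-values $1/f(p_i)$ and a fresh uniform variable at each step. By induction, it rejects everything that g-LOND rejects. Our default tuning is

$$f(x)=\frac x2\log^2\frac{e^2}{x},\qquad \gamma_i=\frac{\log2}{\log(i+1)}-\frac{\log2}{\log(i+2)}.\tag{2}$$

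It satisfies (1) with equality and has $\gamma_n\asymp1/(n\log^2n)$. It uses neither $n$ nor any model parameter.

## 4. FDR Control of Ug-LOND Algorithm

**Theorem 4.1** (Xu & Ramdas, 2024, Theorem 2). *If the null p-values are valid, then Ug-LOND satisfies $\mathrm{FDR}(n)\le\alpha$ for all $n$, whatever their dependence.*

Appendix A.1 recalls the short proof.

## 5. Asymptotic FPR of Ug-LOND Algorithm

### 5.1. Analytical Framework

Fix $\lambda>1$, $\beta\in(0,1)$, $r>0$ and $\theta\in(0,\infty]$. Let $\Psi$ be a continuous survival function in the generalized Gaussian-like family, meaning that $-\log\Psi(t)\sim t^\lambda/\lambda$ as $t\to\infty$. Write

$$\Phi=1-\Psi,\qquad z(y)=(\lambda y\log n)^{1/\lambda},\qquad \mu=z(r).$$

**Definition 5.1 (Stream Class).** The class $\mathcal M_n$ consists of all streams with $n_1=\lfloor n^{1-\beta}\rfloor$ in which ID statistics have survival function $\Psi$ and OOD statistics have survival function $\Psi(\cdot-\mu)$. The positions $\mathcal H_1(n)$ and the dependence among $T_1,\dots,T_n$ are arbitrary. The p-values are exact if $\theta=\infty$, and empirical with $m=\lceil n^\theta\rceil$ otherwise. The subclass with independent statistics is $\mathcal M_n^{ind}$.

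For rates, though not for consistency, we need a bound on the left tail:

$$\Phi(-t)\le\exp\{-(1-o(1))\,t^\lambda/\lambda\}\quad\text{as }t\to\infty.\tag{3}$$

The *generalized Gaussian* law, with density $\psi(t)\propto e^{-|t|^\lambda/\lambda}$, satisfies both tail conditions.

Unless stated otherwise, the level is $\alpha=\alpha_0n^{-a}$ with $\alpha_0\in(0,1)$ and $a\ge0$. A fixed level is the case $a=0$. We assume that, for some $v\ge1$,

$$\gamma_n\ge n^{-v-o(1)},\qquad f(x)\le x^{1-o(1)}\ \text{ as }x\to0,\tag{4}$$

and we put $\bar a=a+v-1$. The default tuning (2) has $v=1$, so that $\bar a=a$.

Finally, let $d(y)=(r^{1/\lambda}-y^{1/\lambda})_+^\lambda$ and $d_\theta(y)=d(y)\mathbf 1(y<\theta)$, and define

$$\kappa(a)=\min_{\beta\le x\le1}\{x-\beta+d_\theta(x+a)\}.\tag{5}$$

The minimum exists because $d_\theta$ is lower semicontinuous.

### 5.2. Upper Bounds on the FPR

We begin with a finite-sample bound that makes no distributional assumption.

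**Theorem 5.2.** *For $q\in(0,1)$, let $L=f(q)/(\alpha\gamma_n)$ and $\delta(q)=\max_{i\in\mathcal H_1(n)}\mathbb P(p_i>q)$. Then Ug-LOND satisfies*

$$\mathbb E\,\mathrm{FPR}\le\delta(q)+\frac{L(1+\log_+L)}{n_1},\tag{6}$$

*and, for every $j\le n_1$,*

$$\mathbb P(\text{the $j$-th OOD example is missed})\le3\delta(q)+Le^{1-j/(2L)}.\tag{7}$$

The proof is in Appendix A.2. Applying (7) with a different $q$ for each $j$ gives the upper half of our main result.

**Theorem 5.3.** *Assume (4), and run Ug-LOND.*

1. *If $\min\{r,\theta\}>\beta+\bar a$, then $\sup_{\mathcal M_n}\mathbb E\,\mathrm{FPR}\to0$.*
2. *If (3) holds, then $\sup_{\mathcal M_n}\mathbb E\,\mathrm{FPR}\le n^{-\kappa(\bar a)+o(1)}$.*

The proof is in Appendix A.3. For $a=0$ and $\theta=\infty$, the condition in part 1 is the condition $r>\beta+v-1$ of Ma, Zou & Liu (2025). Independence and the restriction $\beta<1/2$ are no longer needed. With the default tuning, the condition becomes $\min\{r,\theta\}>\beta$.

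### 5.3. Optimality of the Bounds

An *online detector* computes $R_i$ from $T_1,\dots,T_i$, the calibration statistics and its own independent randomness. It may depend on $n$ and on all model parameters. We call it *valid* if $\mathrm{FDR}(i)\le\alpha$ for all $i\le n$ and all independent streams, whatever the positions and laws of the OOD statistics. If $\theta=\infty$, this is required only for the ID law $\Psi$. If $\theta<\infty$, it is required for every continuous law shared by the ID and calibration statistics. Ug-LOND is valid by Theorem 4.1.

**Theorem 5.4.** *Let $\Psi$ be generalized Gaussian and $\theta\ne1+a$. Every valid online detector satisfies*

$$\sup_{\mathcal M_n^{ind}}\mathbb E\,\mathrm{FPR}\ge n^{-\kappa(a)-o(1)}.$$

*If $\min\{r,\theta\}<\beta$, the left side is at least $1-\alpha-o(1)$.*

The proof is in Appendix A.4. Thus the minimax FPR is $n^{-\kappa(a)+o(1)}$, and Ug-LOND with the tuning (2) attains it. Arbitrary dependence costs nothing in the exponent.

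The exponent has a closed form. The function $y+d(y)$ is convex in $y^{1/\lambda}$, with its unique minimum at $y=2^{-\lambda}r$. Hence, for $\theta>1+a$ and with $\beta_a=\beta+a$,

$$\kappa(a)=\begin{cases}0,& r\le\beta_a,\\ (r^{1/\lambda}-\beta_a^{1/\lambda})^\lambda,&\beta_a\le r\le2^\lambda\beta_a,\\ 2^{1-\lambda}r-\beta_a,&2^\lambda\beta_a\le r\le2^\lambda(1+a),\\ 1-\beta+(r^{1/\lambda}-(1+a)^{1/\lambda})^\lambda,& r\ge2^\lambda(1+a).\end{cases}\tag{8}$$

For $\theta\le1+a$, the exponent is the smaller of (8) and $(\theta-\beta_a)_+$.

The second line of (8) is the offline exponent of Rabinovich et al. (2020). For $r>2^\lambda\beta_a$ the online exponent is strictly smaller than that expression. In this regime the misses come mainly from early OOD examples, which must be judged while few discoveries are available to dilute a false one.

This loss does not affect the combined risk. For $r>\beta$, the offline exponent of $\mathrm{FDR}+\mathbb E\,\mathrm{FPR}$ found by Rabinovich et al. (2020) solves $\kappa_*=d(\beta+\kappa_*)$. Then $r^{1/\lambda}=\kappa_*^{1/\lambda}+(\beta+\kappa_*)^{1/\lambda}\le2(\beta+\kappa_*)^{1/\lambda}$, so (8) gives $\kappa(\kappa_*)=\kappa_*$. With exact p-values and $a=\kappa_*$, Ug-LOND attains this exponent online and under arbitrary dependence.

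At the boundary we obtain the exact constant.

**Theorem 5.5.** *Let $\Psi$ be generalized Gaussian, $\theta>\beta$ and $\alpha=1/\log n$. Replace the shift by $\mu=z(\beta)+b$ for a fixed $b\in\mathbb R$. Then Ug-LOND with the tuning (2) satisfies $\sup_{\mathcal M_n}\mathbb E\,\mathrm{FPR}\to\Psi(b)$. Every valid online detector satisfies $\sup_{\mathcal M_n^{ind}}\mathbb E\,\mathrm{FPR}\ge\Psi(b)-o(1)$.*

The proof is in Appendix A.5. The constant is the one that Abraham et al. (2024) found offline, for independent statistics with a known null distribution.

### 5.4. The Role of Randomization

With independent statistics and exact p-values, the original algorithms suffice.

**Theorem 5.6.** *Assume (4) and $\theta=\infty$. Both parts of Theorem 5.3 hold for g-LOND, including LOND ($f(x)=x$), if the supremum is restricted to streams whose OOD statistics are mutually independent.*

The proof is in Appendix A.6. With the weights in (2) and a fixed level, LOND is therefore consistent for all $r>\beta$, and it has the optimal exponent. The bound holds for every placement and hence for a random one. This settles the question of Chen & Arias-Castro (2021).

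*Remark.* Ma, Zou & Liu (2025) state no growth condition on $f$, but one is needed if OOD examples may arrive late. Take $f(x)=2\sqrt x$, which satisfies (1), fix $\alpha$, and place the OOD examples last. For a large constant $c$, FDR control gives $D(n)\le cn_1$ with probability at least $1-\alpha/(1-1/c)>0$. On that event, since $\gamma_i\le1/i$, every detected OOD example has $p_i=O(n^{-2\beta})$. The FPR then cannot vanish for $r<2\beta$.

Outside the setting of Theorem 5.6, randomization matters. Call a rule *deterministic and robust* if each $R_i$ is a measurable function of $p_1,\dots,p_i$, and $\mathrm{FDR}(n)\le\alpha$ for every null set and every joint law with valid null p-values. The rule may know $n$ and need not be monotone. Examples are g-LOND under (1), r-LOND, and the closed and donation versions of r-LOND.

**Theorem 5.7.** *Fix $\alpha\in(0,1)$. If $\min\{r,\theta\}<1$, then for every deterministic and robust rule there is a stream in $\mathcal M_n$ with*

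$$\mathbb P(\mathrm{FPR}=1)\ge1-\alpha-o(1).$$

*If $\theta<1$, the stream can be taken in $\mathcal M_n^{ind}$, however large $r$ is. Conversely, if $\min\{r,\theta\}>1$, then g-LOND with the tuning (2) has $\sup_{\mathcal M_n}\mathbb E\,\mathrm{FPR}\to0$.*

The proof is in Appendix A.7. Throughout the region $\beta<\min\{r,\theta\}<1$, every such rule can miss all OOD examples, whereas Ug-LOND misses a vanishing fraction.

## 6. Examples

We report no experiments. Table 1 evaluates the exponents for Gaussian statistics at a fixed level.

*Table 1. FPR exponents for $\lambda=2$ and $a=0$. Larger is better.*

| $\beta$ | $r$ | $\theta$ | Offline, known null: $d(\beta)$ | Online: $\kappa(0)$ |
|---|---|---|---|---|
| 0.64 | 0.81 | $\infty$ | 0.01 | 0.01 |
| 0.25 | 0.36 | $\infty$ | 0.01 | 0.01 |
| 0.04 | 0.81 | $\infty$ | 0.49 | 0.365 |
| 0.04 | 0.81 | 0.3 | 0.49 | 0.26 |

The first row lies outside the range of Ma, Zou & Liu (2025), and the second outside the LOND range of Chen & Arias-Castro (2021). The third shows the cost of controlling the FDR online. The fourth adds the cost of a small calibration set. In all four rows, every deterministic and robust rule has worst-case expected FPR at least $1-\alpha-o(1)$.

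## 7. Conclusion

We determined the minimax exponent of the FPR for online OOD detection under FDR control. One randomized g-LOND rule attains it for every dependence structure and arrival order, and no deterministic robust rule reaches the same boundary. We did not determine the $n^{o(1)}$ factors or the exponent at $\theta=1+a$. The guarantees for Ug-LOND average over its randomization, which must be independent of the stream.

## Impact Statement

This work is theoretical. A randomized detector can treat identical inputs differently, so a deployment should record its random seed.

## A. Proofs

Throughout, $t_1<\dots<t_{n_1}$ are the OOD positions. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

### A.1. Proof of Theorem 4.1

If $i\le n$ and $R_i=1$, then $D(n)\ge D(i-1)+1$. Given all p-values and $U_1,\dots,U_{i-1}$, the probability of $R_i=1$ is at most $\alpha_i/f(p_i)$. Hence

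$$\mathrm{FDR}(n)\le\sum_{i\in\mathcal H_0(n)}\mathbb E\frac{R_i}{D(i-1)+1}\le\alpha\sum_{i\in\mathcal H_0(n)}\gamma_i\,\mathbb E\frac1{f(p_i)}\le\alpha.$$

The last step uses (1), the validity of $p_i$, and the fact that $1/f$ is decreasing. ∎

### A.2. Proof of Theorem 5.2

Condition on all p-values. Call $i\le n$ *strong* if $p_i\le q$, and let $M$ be the number of strong indices that are not rejected. If $i$ is strong and $D(i-1)+1=k$, then $i$ is rejected whenever $U_i\le k/L$, because $\gamma_i\ge\gamma_n$.

Let $G_k$ count the unrejected strong indices with $D(i-1)+1=k$. Then $G_k=0$ for $k\ge L$, so $M=G_1+\dots+G_K$ with $K=\lceil L\rceil-1$.

Fix $k\le K$ and condition also on the history up to the $(k-1)$-th rejection. If that rejection never occurs, then $G_k=0$. Otherwise, $G_k\ge g$ requires $U_i>k/L$ at each of the next $g$ strong indices, which has probability at most $e^{-gk/L}$. Thus $G_k$ is conditionally dominated by an exponential variable of rate $k/L$.

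It follows that $M$ is stochastically dominated by a sum of independent exponentials of rates $1/L,\dots,K/L$. This sum has the law of the maximum of $K$ i.i.d. exponentials of mean $L$ (Rényi, 1953). Therefore

$$\mathbb EM\le L(1+\log_+L),\qquad \mathbb P(M>x)\le Le^{-x/L}\quad(x\ge0).$$

The number of missed OOD examples is at most $M+|\{j:p_{t_j}>q\}|$, which proves (6).

For (7), note that $t_j$ fails to be strong with probability at most $\delta(q)$. By Markov's inequality, fewer than $j/2$ of $t_1,\dots,t_j$ are strong with probability at most $2\delta(q)$. Suppose that neither event occurs and $t_j$ is missed. Then $D(t_j)+1<L$, so $L>1$ and $M>j/2-L$. This has probability at most $Le^{1-j/(2L)}$, where the bound is trivial if $j/2<L$. ∎

### A.3. Proof of Theorem 5.3

We first bound $\delta(q)$. If $\Psi(z)\le q/4$ and $mq\ge2$, then

$$\delta(q)\le\Phi(z-\mu)+e^{-mq/12}.\tag{9}$$

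Indeed, by Chernoff's bound, at most $mq/2$ calibration statistics are $\ge z$, except with probability $e^{-mq/12}$. In that case $T_i\ge z$ implies $p_i\le(1+mq/2)/(m+1)\le q$. For exact p-values, (9) holds without the last term and without the condition on $m$.

Fix $\eta\in(0,1)$. For $j\le n_1$ write $j=n^{1-x_j}$, so that $x_j\in[\beta,1]$, and put

$$y_j=x_j+\bar a+2\eta,\qquad q_j=n^{-y_j+\eta},\qquad z_j=z(y_j).$$

The $y_j$ lie in a fixed compact subset of $(\eta,\infty)$. The right-tail condition and (4) therefore give, for large $n$ and all $j$,

$$\Psi(z_j)\le q_j/4,\qquad L_j:=\frac{f(q_j)}{\alpha\gamma_n}\le jn^{-\eta/2}.\tag{10}$$

Moreover, $y_j<\theta<\infty$ implies $mq_j\ge n^\eta$.

**Part 1.** Choose $\eta$ with $\beta+\bar a+2\eta<\min\{r,\theta\}$, and take $j=n_1$. Then $y_j\to\beta+\bar a+2\eta$ and $z_j-\mu\to-\infty$, so $\delta(q_j)\to0$ by (9). The second term of (6) tends to zero by (10).

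**Part 2.** By (3), there is a constant $C$ such that $\Phi(-t)\le C\exp\{-(1-\eta)t_+^\lambda/\lambda\}$ for all real $t$. Hence

$$\Phi(z_j-\mu)\le Cn^{-(1-\eta)d(y_j)}.\tag{11}$$

If $y_j<\theta$, apply (7) with $q_j$. By (9), (10) and (11), the $j$-th OOD example is missed with probability at most

$$3Cn^{-(1-\eta)d(y_j)}+3e^{-n^\eta/12}+n\exp(1-n^{\eta/2}/2).$$

The last two terms are negligible. If $y_j\ge\theta$, bound the probability by one. In both cases it is at most $C'n^{-(1-\eta)d_\theta(y_j)}$.

Let $\kappa_\eta=\min_{\beta\le x\le1}\{x-\beta+(1-\eta)d_\theta(x+\bar a+2\eta)\}$. Then

$$\sum_{j\le n_1}n^{-(1-\eta)d_\theta(y_j)}=\sum_{j\le n_1}\frac1j\,n^{1-x_j-(1-\eta)d_\theta(y_j)}\le(1+\log n)\,n^{1-\beta-\kappa_\eta}.\tag{12}$$

Lower semicontinuity of $d_\theta$ and compactness of $[\beta,1]$ give $\liminf_{\eta\to0}\kappa_\eta\ge\kappa(\bar a)$. Dividing by $n_1$ proves the claim. No bound above depends on the positions or on the dependence. ∎

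### A.4. Proof of Theorem 5.4

For the generalized Gaussian law, $\Psi(t)\sim\psi(t)/t^{\lambda-1}$ as $t\to\infty$. If $q=n^{-y}(\log n)^{O(1)}$ with $y>0$ fixed, then $\Psi^{-1}(q)^\lambda=\lambda y\log n+O(\log\log n)$. Since $\lambda>1$,

$$\Psi^{-1}(q)=z(y)+o(1),\qquad \Phi(\Psi^{-1}(q)-\mu)=n^{-d(y)+o(1)}.\tag{13}$$

We use the standard reduction to random labels, but only on the first half of the stream. Fix $x\in[\beta,1)$ and put

$$N=\lfloor n/2\rfloor,\qquad k=(1-1/\log n)\lfloor n^{1-x}\rfloor,\qquad\epsilon=k/N.$$

Label each of the first $N$ examples OOD independently with probability $\epsilon$, and draw independent statistics given the labels. Let $S$ be the number of these OOD examples and $W$ the number of them that are missed. Averaging over the labels preserves $\mathrm{FDR}(N)\le\alpha$.

By Chernoff's bound, $\mathbb P(S>2k)$ and $\mathbb P(S>n_1)$ are negligible. When $S\le n_1$, place the remaining $n_1-S$ OOD examples after time $N$. This does not affect $W$, because the detector is online. Therefore

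$$n_1\sup_{\mathcal M_n^{ind}}\mathbb E\,\mathrm{FPR}\ge\mathbb EW-N\,\mathbb P(S>n_1).\tag{14}$$

We bound $\mathbb EW$ in three ways.

**Step 1: any level.** Let $z=\Psi^{-1}(\epsilon\log n)$, $J=|\{i\le N:T_i\ge z\}|$ and $E=\{D(N)\le J\}$. With probability tending to one, $J\ge(k\log n)/2$ and $S\le2k$. If these hold and $E$ fails, then $\mathrm{FDP}(N)\ge1-4/\log n$. Hence $\mathbb P(E)\ge1-\alpha-o(1)$.

Given $T_1,\dots,T_N$, the calibration statistics and the detector's randomness, example $i$ is OOD with probability $\pi(T_i)$, where

$$\pi(t)=\frac{\epsilon\psi(t-\mu)}{\epsilon\psi(t-\mu)+(1-\epsilon)\psi(t)}.$$

Thus $\mathbb EW=\mathbb E\sum_{i\le N}\pi(T_i)(1-R_i)$. The function $\pi$ is increasing because $\psi$ is log-concave. So $Y=\sum_{i\le N}\pi(T_i)\mathbf 1(T_i<z)$ is the sum of the $N-J$ smallest values $\pi(T_i)$. On $E$, at least $N-J$ examples are not rejected. Consequently

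$$\mathbb EW\ge\mathbb E[Y\mathbf 1_E]\ge\mathbb P(E)\,\mathbb EY-\sqrt{\operatorname{Var}Y}.$$

Here $\mathbb EY=k\Phi(z-\mu)$. Also $\operatorname{Var}Y\le\pi(z)\mathbb EY$, since $Y$ is a sum of independent terms in $[0,\pi(z)]$.

We claim that $\pi(z)=o(\mathbb EY)$. If $z\ge\mu$, then $\mathbb EY\ge k/2\to\infty$. If $z<\mu$, then $\psi(z)\ge\Psi(z)\ge\epsilon$ for large $n$, and so

$$\pi(z)\le2\psi(\mu-z)\le C(1+\mu)^{\lambda-1}\Phi(z-\mu)=O(k^{-1}\log n)\,\mathbb EY.$$

This proves the claim, and hence

$$\mathbb EW\ge(1-\alpha-o(1))\,k\,\Phi\big(\Psi^{-1}(\epsilon\log n)-\mu\big).\tag{15}$$

By (13), the right side is $kn^{-d(x)+o(1)}$. This equals $kn^{-d(x+a)+o(1)}$ if $a=0$ or $x\ge r$.

**Step 2: $a>0$ and $x<r$.** Let $z_0=\Psi^{-1}(\epsilon)$ and $R_i'=R_i\mathbf 1(T_i\ge z_0)$. Let $V'$ count the ID examples $i\le N$ with $R'_i=1$. Outside an event of negligible probability, $V'\le2k$ and $S\le2k$, and then $\mathrm{FDP}(N)\ge V'/(4k)$. Therefore $\mathbb EV'\le5k\alpha$ for large $n$.

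All other inputs of the detector are independent of example $i$ and its label. So $R_i'$ is a randomized test of $\psi$ against $\psi(\cdot-\mu)$ based on $T_i$. The average of these $N$ tests has size $\mathbb EV'/(N(1-\epsilon))\le6\epsilon\alpha$. By the Neyman–Pearson lemma, its type II error is at least $\Phi(\Psi^{-1}(6\epsilon\alpha)-\mu)$. Since $R_i=R_i'$ unless $T_i<z_0$,

$$\mathbb EW\ge k\big[\Phi(\Psi^{-1}(6\epsilon\alpha)-\mu)-\Phi(z_0-\mu)\big]=kn^{-d(x+a)+o(1)}.$$

The equality uses (13) and $d(x)>d(x+a)$.

**Step 3: $x+a>\theta$.** Let $\rho=\min\{1,\alpha\log n\}$, and relabel each OOD example as ID independently with probability $\rho$. Write $P_0$ and $P_1$ for the original ID and OOD laws. Given the new labels, the statistics are independent, and the ID law is

$$Q=(1-\epsilon')P_0+\epsilon'P_1,\qquad\epsilon'=\frac{\rho\epsilon}{1-\epsilon+\rho\epsilon}\le2\rho\epsilon.$$

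Note that $m\epsilon'\to0$.

Run the detector with calibration statistics drawn from $Q$, and denote the resulting probability by $\mathbb P_Q$. The detector is valid for the new labels. Given its inputs, each rejected example is ID with probability at least $\rho$. Since $Q^{\otimes m}\ge(1-\epsilon')^mP_0^{\otimes m}$,

$$\alpha\ge\rho\,\mathbb P_Q(D(N)\ge1)\ge\rho(1-\epsilon')^m\,\mathbb P(D(N)\ge1).$$

As $\alpha/\rho=\max\{\alpha,1/\log n\}$, we get $\mathbb P(D(N)=0)\ge1-\alpha-o(1)$. On that event $W=S$, and $S/k\to1$ in probability. Thus $\mathbb EW\ge(1-\alpha-o(1))k$.

**Conclusion.** By (14) and the three steps,

$$\sup_{\mathcal M_n^{ind}}\mathbb E\,\mathrm{FPR}\ge n^{-(x-\beta)-d_\theta(x+a)-o(1)}$$

for every $x\in[\beta,1)$ with $x+a\ne\theta$. The function $d_\theta$ is right-continuous, and it is continuous at $1+a$ because $\theta\neq1+a$. So the infimum of $x-\beta+d_\theta(x+a)$ over these $x$ is $\kappa(a)$.

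For the last assertion take $x=\beta$, so that $k\sim n_1$. Use (15) if $r<\beta$, and Step 3 if $\theta<\beta$. ∎

### A.5. Proof of Theorem 5.5

Take $q=n^{-\beta}/\log^7n$. Under (2), $L=O(nq\log^5n)=O(n_1/\log^2n)$, so the second term of (6) tends to zero. By the first part of (13), $\Psi^{-1}(q/4)-\mu\to-b$. Since $\theta>\beta$, (9) gives $\delta(q)\le\Phi(-b)+o(1)=\Psi(b)+o(1)$.

The proofs of (14) and (15) apply unchanged to the present $\mu$ and $\alpha$. With $x=\beta$ they give the lower bound $\Psi(b)-o(1)$, which holds for Ug-LOND as well. ∎

### A.6. Proof of Theorem 5.6

Keep the notation of Appendix A.3. Define a counter by $K_0=1$ and

$$K_j=K_{j-1}+\mathbf 1(T_{t_j}\ge z_{K_{j-1}}).$$

By (10), $T_i\ge z_k$ implies $f(p_i)\le\alpha\gamma_nk$. By induction, $D(t_j-1)+1\ge K_{j-1}$, and $t_j$ is rejected whenever the counter increases at step $j$.

Let $g_k=\Psi(z_k-\mu)$. By independence, the number of steps at which the counter stays at $k$ is dominated by a geometric variable of mean $(1-g_k)/g_k$. Hence

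$$n_1\,\mathbb E\,\mathrm{FPR}\le\sum_{k\le n_1}\frac{1-g_k}{g_k}.$$

We may assume $r>\beta+\bar a$, since otherwise $\kappa(\bar a)=0$ and there is nothing to prove.

**Case 1: $y_k\le r-\eta$.** Here $g_k\to1$ uniformly, so these terms sum to $o(n_1)$. Under (3), they sum to at most $n^{1-\beta-\kappa_\eta+o(1)}$ by (11) and (12).

**Case 2: $y_k>r-\eta$.** We have $(y^{1/\lambda}-r^{1/\lambda})_+^\lambda\le(y-r)_+$. The right-tail condition therefore gives, uniformly in $k$,

$$\frac1{g_k}\le n^{y_k-r+\eta+o(1)}=\frac1k\,n^{1+\bar a-r+3\eta+o(1)}.$$

These terms sum to at most $n^{1+\bar a-r+3\eta+o(1)}$, which is $o(n_1)$ for small $\eta$.

Together the two cases prove part 1. For part 2, if $r>1+\bar a$, then Case 2 is empty for small $\eta$. Otherwise the choice $x=r-\bar a$ in (5) shows that $1+\bar a-r\le1-\beta-\kappa(\bar a)$. Letting $\eta\to0$ completes the proof. ∎

### A.7. Proof of Theorem 5.7

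For the converse, choose $\eta$ with $1+2\eta<\min\{r,\theta\}$. By (10), g-LOND rejects whenever $p_i\le q_1$. By (9), $\delta(q_1)\to0$.

We turn to the lower bound. A deterministic rule lets an adversary know in advance which small p-value would trigger the first rejection. We arrange for that p-value to be null while barely changing the law of the observed stream.

**The noise.** If $\theta<1$, let $Z_1,\dots,Z_n$ be i.i.d. with survival function $\Psi$, and put $q=1/(m+1)$. Otherwise $r<1$. In that case let $Z_1=\dots=Z_n$ have survival function $\Psi$, and put $q=n^{-(1+r)/2}$.

Let $u_i$ and $w_i$ be the p-values of $Z_i$ and $Z_i+\mu$. The stream with OOD set $A$ shows $w_i$ for $i\in A$ and $u_i$ elsewhere. Each $u_i$ is valid, $nq\to\infty$, and $\mathbb P(\min_iw_i\ge q)\to1$. The last fact is immediate for $\theta<1$. In the other case $\Psi(Z_1+\mu)=n^{-r+o_P(1)}$, and the empirical p-value is at least half of this with probability tending to one, because $\theta>r$.

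We may therefore replace $w_i$ by $\max\{w_i,q\}$, at a cost of $o(1)$ uniformly in $A$. Write $\omega=(u_i,w_i)_{i\le n}$.

**Two experiments.** Put $\zeta=(n_1/n)^{1/4}\to0$ and $\Lambda=\sqrt{nq}\to\infty$, and assume $\zeta\le1/2$. Let $\xi_1,\dots,\xi_n$ be i.i.d. Bernoulli($\zeta$) and independent of $\omega$. We generate indicators $I_i$ in order, and show the rule $p_i=w_i$ if $I_i=1$ and $p_i=u_i$ otherwise.

Let $\tau$ be the time of the first rejection, with $\tau=\infty$ if there is none. Let $B_i$ indicate that $\tau\ge i$ and the rule would reject $w_i$ at time $i$. Define $C_i$ in the same way with $u_i$. Both are measurable with respect to $\mathcal G_{i-1}=\sigma(\omega,\xi_{<i},I_{<i})$.

Given $\mathcal G_{i-1}$ and $\xi$, we set $I_i=1$ with probability

$$s_i\mathbf 1(\tau\ge i)\Big[\frac{B_i(1-\xi_i)}{1-\zeta}+\frac{(1-B_i)\xi_i}{\zeta}\Big]\ \text{ under }\mathbb P,\qquad\frac{s_i\xi_i}{\zeta}\ \text{ under }\mathbb Q.$$

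Both experiments use the same function $s_i$ of $\xi_{<i}$:

$$s_i=\min\Big\{\zeta^2,\frac{\Lambda}{nh_i}\Big\},\qquad h_i=\mathbb P(B_i=1\mid\xi_{<i}),$$

with $s_i=\zeta^2$ if $h_i=0$. This recursion is well defined, since $h_i$ involves only $s_1,\dots,s_{i-1}$. The variables $\xi_i,\dots,\xi_n$ are independent of $\mathcal G_{i-1}$, so we also have $h_i=\mathbb P(B_i=1\mid\xi)$. At most one index has $I_iB_i=1$, and therefore

$$\mathbb E_{\mathbb P}\sum_is_iB_i=\mathbb E\sum_is_ih_i\le1.\tag{16}$$

**Step 1: the FDR guarantee applies under $\mathbb P$.** Condition on $\xi$, and take $\{i:\xi_i=0\}$ as the null set. For such $i$,

$$\mathbb P(I_i=1\mid\xi)=\frac{s_ih_i}{1-\zeta}\le\frac{2\Lambda}n=\frac{2q}\Lambda.$$

Since $w_i\ge q$ and $u_i$ is independent of $\xi$, it follows that $\mathbb P(p_i\le x\mid\xi)\le(1+2/\Lambda)x$. Keep the vector of p-values with probability $(1+2/\Lambda)^{-1}$, and otherwise replace it by $(1,\dots,1)$. This makes the null p-values valid. Robustness then gives

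$$\mathbb E_{\mathbb P}\,\mathrm{FDP}(n)\le\alpha(1+2/\Lambda).$$

**Step 2: rejections are unlikely under $\mathbb P$.** We have

$$\mathbf 1(\tau\le n)-\mathrm{FDP}(n)\le\sum_{i\le n}\mathbf 1(\tau=i,\ \xi_i=1)+\sum_{\tau<i\le n}\frac{R_i\xi_i}{D(n)}.$$

On $\{\tau=t\}$, all later p-values are the $u_i$. All decisions are then determined by $\mathcal G_t$, which is independent of $\xi_{>t}$. So the second sum has mean at most $\zeta$.

If $\xi_i=1$ and $I_i=1$, then $B_i=0$, and $i$ is not rejected. Hence the event $\{\tau=i,\xi_i=1\}$ forces $I_i=0$ and $C_i=1$, and has probability at most $\zeta\,\mathbb EC_i$. On the other hand, $\mathbb P(\tau=i)\ge\mathbb P(C_i=1,I_i=0)\ge(1-\zeta^2)\mathbb EC_i$. So the first sum has mean at most $2\zeta$. With Step 1, we obtain

$$\mathbb P(\tau\le n)\le\alpha(1+2/\Lambda)+3\zeta.$$

**Step 3: rejections are unlikely under $\mathbb Q$.** Record $Y_i=*$ if $\tau<i$ or $I_iB_i=1$, and $Y_i=(\xi_i,I_i)$ otherwise. By induction, $(\omega,Y_{<i})$ determines whether $\tau\ge i$. When $\tau\ge i$, it also determines $\xi_{<i}$ and $I_{<i}$.

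Given $(\omega,Y_{<i})$, the law of $Y_i$ is the same in both experiments if $B_i=0$. If $B_i=1$, the outcomes $*$, $(0,0)$ and $(1,0)$ have probabilities

$$(s_i,\ 1-\zeta-s_i,\ \zeta)\ \text{ under }\mathbb P,\qquad(s_i,\ 1-\zeta,\ \zeta-s_i)\ \text{ under }\mathbb Q.$$

Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, which is

$$\frac{s_i^2}{1-\zeta}+\frac{s_i^2}{\zeta-s_i}\le\frac{3s_i^2}\zeta\le3\zeta s_i.$$

By the chain rule and (16), the divergence between the two laws of $(\omega,Y_1,\dots,Y_n)$ is at most $3\zeta$. Pinsker's inequality gives

$$\mathbb Q(\tau\le n)\le\mathbb P(\tau\le n)+\sqrt{3\zeta/2}\le\alpha+o(1).$$

**Step 4: a fixed placement.** Under $\mathbb Q$, the set $A=\{i:I_i=1\}$ is independent of $\omega$, because $s_i$ depends only on $\xi$.

Each index with $s_i<\zeta^2$ has $s_ih_i=\Lambda/n$. By (16), the expected number of such indices is at most $n/\Lambda$. This holds under $\mathbb Q$ too, since $\xi$ has the same law in both experiments. Couple $A$ with a superset $A'$ obtained by using $\zeta^2$ in place of each $s_i$. Then $|A'|$ is Binomial$(n,\zeta^2)$ and $\mathbb E|A'\setminus A|\le n\zeta^2/\Lambda$. Since $n\zeta^2=\sqrt{nn_1}$ and $\sqrt{nn_1}/n_1\to\infty$, we get $\mathbb Q(|A|\ge n_1)\to1$.

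Let $A^\circ$ consist of the first $n_1$ elements of $A$, or let $A^\circ=\{1,\dots,n_1\}$ if $|A|<n_1$. Suppose that $|A|\ge n_1$ and $\tau>n$. The stream with OOD set $A^\circ$ agrees with the generated stream up to time $\max A^\circ$, so the rule misses all of its OOD examples. This event has probability at least $1-\alpha-o(1)$.

Since $A^\circ$ is independent of $\omega$, some fixed value of $A^\circ$ achieves the same bound. The resulting stream belongs to $\mathcal M_n$, and to $\mathcal M_n^{ind}$ when $\theta<1$. ∎
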